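# Gaussian Two-Armed Bandit and the Exact Cost of Batch Data Processing

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study the Gaussian two-armed bandit when data are processed in $K$ equal batches, with one of two methods applied to each batch. We prove that optimal batch control has the same normalized Bayesian risk, up to $O(K^{-31/30})$, as fully sequential control in which a quarter of a batch is wasted on each method. The fraction $1/4$ depends neither on the variances nor on the prior distribution of the difference of the means, provided that this prior has bounded support and it is not optimal to ignore the data. As a consequence, we determine the coefficient of $1/K$ in the minimax risk. The proof converts the batch and sequential risk functions into each other by means of a Wiener–Hopf factorization and needs no regularity of the switching boundary.

## 1. INTRODUCTION

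We study the two-armed bandit problem [1] in the batch setting of Kolnogorov [2]. There are $N=KM$ data items and two processing methods, called actions. An item processed by action $\ell$ yields a normal income with unknown mean $m_\ell$ and known variance $D_\ell>0$, independently of the past. A strategy $\sigma$ assigns one action to each batch of $M$ items, using the total incomes of the preceding batches. As in [2], the first two batches receive different actions. The loss $L_N(\sigma,m_1,m_2)$ is the difference between $N\max(m_1,m_2)$ and the expected total income. For an arbitrary fixed $c>0$, the normalized minimax risk is

$$R_K=N^{-1/2}\inf_\sigma\ \sup_{|m_1-m_2|\le cN^{-1/2}}L_N(\sigma,m_1,m_2).\tag{1.1}$$

It does not depend on $M$.

The minimax formulation goes back to Robbins [3], and Vogel [4] showed that the risk has order $N^{1/2}$. Limiting descriptions by partial differential equations are given in [5, 6]. For unit variances and large $c$, the reported numerical value of $r=\lim R_K$ is $0.637$; see [7]. The main practical conclusion of [2], supported by computations with $K=50$, is that $R_K$ is close to $r$ already for a moderate number of batches. Our aim is to find exactly what batch processing costs.

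Several other approaches bear on this question. The papers [8, 9] determine how many batches are needed to retain the order of the risk, which does not distinguish $R_K$ from $r$. For general controlled diffusions, holding the control fixed on intervals of length $1/K$ costs $O(K^{-1/4})$ [10, 11]. For bandits, the queueing device of [12] gives $O(1/K)$; see Lemma 1. Exact corrections are known in optimal stopping. Chernoff [13] found the displacement of the boundary, which is governed by the overshoot of a random walk (see also [14]), and Dupuis and Wang [15] found the correction to the value for one-dimensional diffusions on an infinite horizon. In the two-armed problem the boundary is an unknown surface which is crossed repeatedly, and each crossing changes the variance of the controlled statistic. We know of no earlier exact correction for this problem.

We use the Bayesian approach. Measure time in units of $N$ and income in units of $N^{1/2}$. Action $\ell$ then generates a Brownian motion with variance $D_\ell$ per unit time, and the drifts differ by $\delta=N^{1/2}(m_1-m_2)$. We allow any horizon $H$ and any step (batch length) $k$ such that $H/k\ge2$ is an integer. From now on, strategies may be randomized and are *invariant*, i.e., unaffected by adding the same drift to both actions. If $T_\ell$ is the total time given to action $\ell$, the loss function is

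$$l(\delta)=\mathbf E_\delta(\delta^-T_1+\delta^+T_2),\qquad \delta^\pm=\max(\pm\delta,0).\tag{1.2}$$

For a prior $\rho$ on $[-c,c]$, let $B_k(\rho,H)$ be the infimum of $\int l\,d\rho$ over strategies with step $k$. The risk of sequential control is $B(\rho,H)=\inf_kB_k(\rho,H)$. Put

$$h=1/K,\qquad \mu(\rho)=\int|\delta|\,\rho(d\delta).$$

The reduction in [2, Section 2 and Theorem 1], which makes the common level of the two means uniformly distributed, gives

$$R_K=\max_\rho B_h(\rho,1).\tag{1.3}$$

Our main result is that

$$B_h(\rho,1)=B\Big(\rho,1-\frac h2\Big)+\frac h4\,\mu(\rho)+O(h^{31/30})\tag{1.4}$$

for every prior under which it is not optimal to use one action throughout. The first two terms on the right are the risk of a sequential controller who must first apply each action to a quarter of a batch without seeing the results. From (1.4) we obtain $R_K=r+\Gamma/K+o(1/K)$, with a formula for $\Gamma>0$. When the worst-case priors have no atoms at $\pm c$, the formula is $\Gamma=(\mu^*-r)/4$, where $\mu^*$ is the largest value of $\mu$ on these priors.

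Section 2 establishes properties of the Bayesian risk and strategy. Section 3 constructs the transformation between batch and sequential risk functions. The main theorems are proved in Section 4 and compared with published computations in Section 5. Section 6 concludes the paper.

## 2. PROPERTIES OF THE BAYESIAN RISK AND BAYESIAN STRATEGY

Let $\mathcal L(H)$ be the closure, under locally uniform convergence, of the set of loss functions (1.2) with horizon $H$ and all possible steps. Write $\mathcal L=\mathcal L(1)$.

**Lemma 1.** *We have $B\le B_k\le B+ck$. The set $\mathcal L$ is convex and compact, and its elements have uniformly bounded first and second derivatives on $[-c,0]$ and on $[0,c]$. The set $\mathcal L(H)$ consists of the functions $\sqrt H\,l(\sqrt H\delta)$, $l\in\mathcal L$. In particular, uniformly in $\rho$,*

$$B(\rho,1-h/2)=\min_{l\in\mathcal L}\int\Big(l-\frac h4(l+\delta l')\Big)d\rho+O(h^2).\tag{2.1}$$

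**Proof.** As in [12], a strategy with step $k$ can imitate any other strategy until its own horizon expires. It processes a new batch with action $\ell$ only when the imitated strategy requests incomes of that action which are not yet in stock. Incomes inside a batch are generated from the total by simulating a Brownian bridge. Each $T_\ell$ grows by at most $k$, and hence changes by at most $k$. This proves the inequalities. It also proves convexity, since strategies with a common step can be mixed.

Taking $m_2=0$, we see that $\mathbf E_\delta T_2$ is the expectation of a bounded functional of a Brownian path with drift $\delta$. Differentiating the likelihood ratio bounds each of its derivatives uniformly in the strategy. This gives the derivative bounds and compactness. Brownian scaling describes $\mathcal L(H)$, and Taylor's formula gives (2.1). $\triangle$

Let $t=(t_1,t_2)$ be the times already given to the actions, and let $x$ be the first sample mean minus the second. Let $e_1,e_2$ be the coordinate vectors. Denote by $\varphi_v$ the centered normal density with variance $v$ and by $P_v$ convolution with it in $x$. Put

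$$|t|=t_1+t_2,\qquad u_\ell=D_\ell/t_\ell,\qquad u=u(t)=u_1+u_2,$$

$$g_1(t,x)=\int\delta^-\varphi_u(x-\delta)\,\rho(d\delta),\qquad g_2(t,x)=\int\delta^+\varphi_u(x-\delta)\,\rho(d\delta),$$

$$g_*=\min(g_1,g_2),\qquad \Psi=t_1g_1+t_2g_2.$$

Along a fixed sequence of actions, the successive values $x_0,\dots,x_n$ of $x$ form a maximal invariant. Differences of successive normal sample means are independent of one another and of the final means. Hence, if $u^i$ are the corresponding values of $u$, the joint density is

$$\varphi_{u^n}(x_n-\delta)\prod_{i=1}^n\varphi_{u^{i-1}-u^i}(x_i-x_{i-1}).$$

Dynamic programming therefore gives the following form of the recursion in [2]. On the grid with step $k$, put $F=\Psi$ for $|t|=H$ and

$$F(t,\cdot)=\min_{\ell=1,2}P_{v_\ell}F(t+ke_\ell,\cdot),\qquad v_\ell=u(t)-u(t+ke_\ell).\tag{2.2}$$

Then $\int F(t,x)\,dx$ is the least Bayesian loss among strategies which begin by applying the actions for times $t_1$ and $t_2$. In particular,

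$$\int F(t,x)\,dx\ge\int F((k,k),x)\,dx=B_k(\rho,H).\tag{2.3}$$

Equation (2.2) describes the control of a driftless Gaussian walk with terminal cost $\Psi$. The functions $g_\ell$ are martingales for this walk, so $0\le F\le g_1+g_2$. Define the excess cost of action $\ell$ by

$$\lambda_\ell(t,\cdot)=P_{v_\ell}F(t+ke_\ell,\cdot)-F(t,\cdot),\qquad 0\le\lambda_\ell\le g_1+g_2.$$

The next lemma uses a classical recursion for the advantage of one action over the other; cf. [16, 17].

**Lemma 2.** *The ratio $\lambda_1/\varphi_u$ is nonincreasing in $x$, and $\lambda_2/\varphi_u$ is nondecreasing.*

**Proof.** Put $\Delta=\lambda_2-\lambda_1$, so that $\lambda_2=\Delta^+$ and $\lambda_1=\Delta^-$. If $|t|=H-k$, then

$$\Delta/\varphi_u=k\int\delta\, e^{\delta x/u-\delta^2/(2u)}\rho(d\delta),$$

which is nondecreasing. At earlier points, applying both actions in the two possible orders gives

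$$\Delta(t)=P_{v_1}\lambda_2(t+ke_1)-P_{v_2}\lambda_1(t+ke_2).$$

The map $f\mapsto P_{u-u'}(\varphi_{u'}f)/\varphi_u$ averages $f$ over a normal law with mean $xu'/u$ and fixed variance. It preserves monotonicity, and the assertion follows by backward induction. $\triangle$

Thus the Bayesian strategy which takes action 2 exactly when $\Delta<0$ is a threshold rule, as observed numerically in [2].

In the rest of this section and in Section 3, $K$ is large, $a=(\ln K)^{-2}$, and $(k,H)$ is one of two pairs:

$$\text{the coarse pair }(h,\,1),\qquad\text{the fine pair }(h^2/2,\ 1-h/2).$$

We write $O(h^\infty)$ for a quantity that is $O(h^n)$ for every $n$, and $\tilde O(Z)$ for a quantity bounded in absolute value by $(\ln K)^CZ+O(h^\infty)$. Estimates are uniform in $x$, $t$, and $\rho$. Constants may depend on $c,D_1,D_2$, and on the number $\beta$ introduced in (2.7).

**Lemma 3.** *At grid points with $t_1,t_2\ge a/2$,*

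$$F_{xx}\le C,\qquad F(t+ke_\ell,x)-F(t,x)=\tilde O(k),\tag{2.4}$$

$$F=\Psi+(H-|t|)g_*+\tilde O\big((H-|t|)^{3/2}\big),\tag{2.5}$$

$$\partial_x\lambda_1\le\tilde O(\lambda_1),\qquad-\partial_x\lambda_2\le\tilde O(\lambda_2).\tag{2.6}$$

*Derivatives are understood in the sense of distributions.*

**Proof.** Here $C^{-1}\le u\le C\ln^2K$. Each derivative of $g_\ell$ and $\Psi$ is therefore $\tilde O(1)$, and each derivative in $x$ alone is bounded. Regard a control of the walk in (2.2) as a function of its standardized increments. Then $F(t,\cdot)$ is an infimum of averages of translates of $\Psi$, whence $F_{xx}\le C$. Together with (2.2), this gives $F(t,x)\le F(t+ke_\ell,x)+\tilde O(k)$.

For the opposite inequality, take an optimal control from $(t,x)$ and omit its last step, which does not increase the expectation of $\Psi$. Use the same actions and standardized increments from $(t+ke_\ell,x)$. Corresponding standard deviations differ by $\tilde O(k^{3/2})$, and there are at most $1/k$ steps. The final positions thus differ by $\tilde O(k)$ in $L^2$, and the final values of $t$ differ by $ke_\ell$. This proves (2.4).

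A step with action $\ell$ increases the expectation of $\Psi$ by $kg_\ell$. During the remaining time, each $g_\ell$ changes by $\tilde O((H-|t|)^{1/2})$ in $L^1$. This proves (2.5).

By Lemma 2, $\partial_x\lambda_1\le|x|\lambda_1/u$. For $|x|>\ln^3K$, the right-hand side is $O(h^\infty)$ because $\lambda_1\le g_1+g_2$. The same reasoning applies to $\lambda_2$, and (2.6) follows. $\triangle$

We call a prior *nontrivial with margin $\beta>0$* if

$$B(\rho,1)\le\min\Big(\int\delta^-d\rho,\ \int\delta^+d\rho\Big)-\beta.\tag{2.7}$$

The two integrals are the losses from using a single action throughout. For a nontrivial prior, even a long initial stage costs almost nothing.

**Lemma 4.** *Under (2.7), every grid point with $t_1,t_2\le2a$ satisfies*

$$\int F(t,x)\,dx=B_k(\rho,H)+O(h^\infty).$$

**Proof.** Put $Y=x/u$ and $\tau=1/u$. By the joint density above, for a given $\delta$ the statistic $Y$ evolves as a Brownian motion with drift $\delta$ observed at the times $\tau$. The posterior $\rho_{Y,\tau}$ is proportional to $e^{\delta Y-\delta^2\tau/2}\rho(d\delta)$ and is within $O(|Y|+\tau)$ of $\rho$ in total variation. As long as $\min(t_1,t_2)<2a$, we have $\tau\le Ca$. For any fixed $y_0>0$, the probability that $Y$ moves by $y_0$ or more during this period is therefore $O(h^\infty)$.

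Given $\delta$, future increments of $Y$ do not depend on its present value. Hence the optimal conditional loss at $t=(k,k)$ equals a constant plus $O(|Y|+k)$. Averaging over $Y$ shows that this constant is $B_k(\rho,H)+O(\sqrt k)$, which is $B(\rho,1)+O(\sqrt h)$ by Lemma 1.

Start the Bayesian threshold rule at $t=(k,k)$ with $Y=2y_0$. Its conditional loss is at most $\int\delta^-d\rho-\beta+C(y_0+\sqrt h)$. By (1.2), it is also at least

$$\int\delta^-d\rho-C(y_0+a)-c\Pr(T_2\ge2a).$$

Fix $y_0$ small enough in terms of $\beta$. Then $\Pr(T_2\ge2a)\ge\beta/(2c)$ for large $K$. Consequently, the rule has a trajectory which reaches $t_2\ge2a$ and has $Y>y_0$ until it does so.

Compare it with any trajectory from $(k,k)$ that has $Y\le y_0$ while $t_2<2a$. Whenever the two are at the same grid point and the first takes action 2, so does the second, by the threshold property. The second trajectory therefore also reaches $t_2\ge2a$. The argument for action 1 is the same. Thus the Bayesian strategy ends with $T_1,T_2\ge2a$, except with probability $O(h^\infty)$.

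A strategy with initial stage $t$ can store its initial incomes and pass them to the Bayesian strategy on request. When $T_1,T_2\ge2a$, the two strategies have the same final allocation. This proves the upper bound, and (2.3) is the lower bound. $\triangle$

## 3. TRANSFORMATION OF THE RISK FUNCTION

Over one batch, the generator of the Gaussian walk is averaged by the operator

$$Q_v=\int_0^1P_{yv}\,dy.$$

We split this operator into two factors, each of which has an inverse that is positive on suitably monotone nonnegative functions. Below, $\|\cdot\|$ is the supremum norm, and operators act on smooth functions that are bounded together with their derivatives.

**Lemma 5.** *There are a random variable $\zeta$ with mean $0$ and variance $1/4$, a number $\alpha>0$, and a finite nonnegative measure $\kappa$ with exponentially decreasing tails such that the operators*

$$A_sf(x)=\mathbf Ef(x+s\zeta),\qquad W_sf(x)=\int(\alpha f-sf')(x+sy)\,\kappa(dy)$$

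*satisfy, for all real $s$,*

$$W_sA_s=I,\qquad W_sQ_{s^2}=A_{-s},\tag{3.1}$$

$$\Big\|W_sf-f+\frac{s^2}8f''\Big\|+\Big\|s\,\partial_sW_sf+\frac{s^2}4W_sf''\Big\|\le C|s|^3\|f'''\|.\tag{3.2}$$

**Proof.** Let $\chi$ be the first positive partial sum of independent standard normal variables. Put $\gamma=\mathbf E\chi$ and $\hat\chi(z)=\mathbf Ee^{z\chi}$. Let $U$ be the renewal measure of $\chi$, including the unit atom at zero. We use three classical facts [18, Chapters XII and XVIII; 19, Section VII.2].

First, $\chi$ has density $p(y)=\int\varphi_1(y+y')U(dy')$ for $y>0$. This density is positive, decreasing, and $O(e^{-y^2/2})$. Second, the Wiener–Hopf factorization reads

$$(1-\hat\chi(z))(1-\hat\chi(-z))=1-e^{z^2/2},$$

so that $\gamma^2=1/2$. Third, since $p$ is bounded and decreases exponentially, the renewal density $n=p*U$ satisfies $\gamma n(y)=1+O(e^{-2\vartheta y})$ for some $\vartheta>0$.

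Let $\zeta_0$ have the limiting overshoot density $\Pr(\chi>y)/\gamma$, $y>0$. Its transform $\psi(z)=(\hat\chi(z)-1)/(\gamma z)$ satisfies

$$\psi(z)\psi(-z)=\frac{e^{z^2/2}-1}{z^2/2}=\int_0^1e^{yz^2/2}dy.$$

Hence $\zeta=\zeta_0-\mathbf E\zeta_0$ has variance $1/4$, and $A_sA_{-s}=Q_{s^2}$.

Let $\kappa_0$ be $\gamma U$ minus the convolution of $\gamma U$ with the exponential law of rate $\alpha$. For $\operatorname{Re}z<0$, its transform is $1/((\alpha-z)\psi(z))$. It consists of an atom $\gamma$ at zero and the density

$$\gamma n(y)-1+e^{-\alpha y}\Big(1-\alpha\int_{[0,y]}e^{\alpha y'}\big(\gamma U(dy')-dy'\big)\Big),\qquad y>0.$$

The integral is bounded uniformly in $y$ and $\alpha\le\vartheta$. So for small $\alpha$ the density is $O(e^{-\alpha y})$ and is positive beyond some point independent of $\alpha$. On the remaining bounded interval, it tends uniformly to $\gamma n\ge\gamma p$ as $\alpha\to0$. Thus $\kappa_0\ge0$ for small $\alpha$.

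Let $\kappa$ be $\kappa_0$ shifted by $\mathbf E\zeta_0$. In terms of $z=s\partial_x$, the operator $W_s$ has symbol

$$w(z)=1/\mathbf Ee^{z\zeta}=1-z^2/8+O(z^3),$$

which gives (3.1). The operators in (3.2) have symbols $w-1+z^2/8$ and $zw'+z^2w/4$, both $O(z^3)$. They annihilate quadratic polynomials and involve at most three differentiations. Subtracting from $f$ its quadratic Taylor polynomial at $x$ proves (3.2). $\triangle$

Before applying $W_s$, we smooth the risk function. Smoothing of Bellman inequalities is an idea of Krylov [10]. Here the smoothing scale in time is much longer than a batch, while the scale in space is much shorter than the fluctuation in a batch. Put

$$\varepsilon=h^{3/4},\qquad\eta=h^{1/50},\qquad\omega=\eta h^{1/2}.$$

Let $b$ be the probability density proportional to $\exp\{-1/(1-y^2/\varepsilon^2)\}$ on $|y|<\varepsilon$. Treating separately the points where $1-y^2/\varepsilon^2<(\ln K)^{-2}$, we obtain

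$$b'=\tilde O(b/\varepsilon).\tag{3.3}$$

Let $j$ be the probability density proportional to $(1+y^2/\omega^2)^{-2}$. Its variance is $\omega^2$. Call $f$ *regular* if $f=j*f_0$ with $f_0\ge0$ bounded. A regular function inherits from $j$ the inequalities

$$|f^{(i)}(x+y)|\le C_i\,\omega^{-i}(1+|y|/\omega)^4f(x),\qquad i\ge0.\tag{3.4}$$

Let $t^+$ be $t$ rounded up to the grid in both coordinates, and extend $F$ by

$$\bar F(t,\cdot)=P_{u(t)-u(t^+)}F(t^+,\cdot).$$

Let $G^0$ be the convolution of $\bar F$ with $b(u_1)b(u_2)$ *in the variables $u_1,u_2$*, and let $G=j*j*G^0$, with convolution in $x$. Define

$$L_\ell=\frac{\partial}{\partial t_\ell}+\frac{D_\ell}{2t_\ell^2}\,\partial_x^2,\qquad\Lambda_\ell=\frac12G_{xx}-G_{u_\ell},$$

so that $L_\ell G=D_\ell t_\ell^{-2}\Lambda_\ell$. We work in the region

$$\Omega=\{t:\ t_1,t_2\ge a,\ |t|\le1-\varepsilon\ln K\}.$$

Smoothing moves $t$ by $O(\varepsilon)$, so Lemma 3 applies at all grid points involved.

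**Lemma 6.** *Within distance $h$ of $\Omega$, the functions $\Lambda_\ell$ are regular in $x$, and for each fixed $n\ge0$ and $i=1,2$,*

$$\partial_x\Lambda_1\le\tilde O(\Lambda_1),\qquad-\partial_x\Lambda_2\le\tilde O(\Lambda_2),\qquad\partial_{u_i}\partial_x^n\Lambda_\ell=\tilde O(\varepsilon^{-1}\omega^{-n}\Lambda_\ell),\tag{3.5}$$

$$\|G_{xxx}\|+\omega\|G_{xxxx}\|=\tilde O(\varepsilon^{-1/2}).\tag{3.6}$$

**Proof.** Inside a grid cell, $\bar F_{u_1}=\bar F_{xx}/2$. When $u_1$ increases across a grid line, $\bar F$ jumps by $-P_{u_2-u_2'}\lambda_1(t')$. Here $t'$ is the crossing point rounded up, and $u'_\ell=D_\ell/t'_\ell$. Put $v(t')=u(t'-ke_2)-u(t')$ and $\bar\lambda_1=j*j*\lambda_1$. Summing over grid points, we get

$$\Lambda_1=\sum_{t'}v(t')\,b(u_1-u_1')\int_0^1b\big(u_2-u_2'-yv(t')\big)\,P_{yv(t')}\bar\lambda_1(t')\,dy.\tag{3.7}$$

The formula for $\Lambda_2$ is analogous. Regularity and (3.5) now follow from (2.6), (3.3), and (3.4).

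Let $t^-=t^+-(k,k)$. By (2.2) and the bound $F_{xx}\le C$,

$$F(t^-,x)-\tilde O(k)\le\bar F(t,x)\le F(t^+,x)+\tilde O(k).$$

By (2.4), the oscillation of $\bar F$ over a smoothing window is thus $\tilde O(\varepsilon)$, so $G_{u_\ell}=\tilde O(1)$. Since $2G_{u_\ell}\le G_{xx}\le C$, both $G_{xx}$ and $\Lambda_\ell$ are $\tilde O(1)$.

The function $C-G_{xx}$ is obtained by smoothing a nonnegative measure. Therefore (3.3) gives $G_{u_\ell xx}=\tilde O(\varepsilon^{-1})$. The inequality $\|f'\|^2\le2\|f\|\|f''\|$ then gives $G_{u_\ell x}=\tilde O(\varepsilon^{-1/2})$. Finally,

$$\tfrac12G_{xxx}=G_{u_1x}+\partial_x\Lambda_1=G_{u_2x}+\partial_x\Lambda_2.$$

By (3.5), the first expression bounds $G_{xxx}$ from above and the second bounds it from below. The same argument applies with a single convolution with $j$. Placing the fourth derivative on the other copy of $j$ completes the proof. $\triangle$

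For $t\in\Omega$, put $\tilde t=t-(h/4,h/4)$ and define $s_\ell=s_\ell(t_\ell)$ by

$$s_\ell^2=4\big(D_\ell/\tilde t_\ell-D_\ell/t_\ell\big)=hD_\ell/(t_\ell\tilde t_\ell).$$

Choose the signs as follows:

$$s_1>0>s_2\ \text{ for the coarse pair},\qquad s_1<0<s_2\ \text{ for the fine pair}.\tag{3.8}$$

The transformed risk function is

$$S(t,\cdot)=W_{s_1}W_{s_2}G(\tilde t,\cdot).$$

**Lemma 7.** *For $t\in\Omega$,*

$$L_\ell S(t)=W_{s_1}W_{s_2}(L_\ell G)(\tilde t)+\tilde O(h^{26/25}),\tag{3.9}$$

$$\int_{|x|\le\ln^3K}S(t,x)\,dx\ge B_k(\rho,H)-\tilde O(h^{26/25}).\tag{3.10}$$

*If, in addition, $|t|\ge1-2\varepsilon\ln K$, then*

$$S=\Psi+\Big(\frac k2-\frac h4\Big)(g_1+g_2)+\Big(H-k+\frac h2-|t|\Big)g_*+\tilde O(h^{26/25}).\tag{3.11}$$

**Proof.** Take $\ell=1$. The definition of $s_1$ gives $(D_1/t_1^2-D_1/\tilde t_1^{\,2})/2=s_1s_1'/4$. Hence the remainder in (3.9) equals

$$\frac{s_1'}{s_1}\Big(s_1\partial_{s_1}W_{s_1}+\frac{s_1^2}4W_{s_1}\partial_x^2\Big)W_{s_2}G(\tilde t).$$

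Here $s_1'/s_1=\tilde O(1)$. By (3.2) and (3.6), the remainder is $\tilde O(h^{3/2}\varepsilon^{-1/2}\eta^{-1})$, which suffices. The case $\ell=2$ is the same.

The operators $W_s$ preserve integrals. So $\int S\,dx=\int G\,dx\ge B_k(\rho,H)$ by (2.3). By (3.4), $|S|\le(\ln K)^C\eta^{-6}G$. Since $0\le\bar F\le g_1+g_2$, the integral of $G$ over $|x|>\ln^3K$ is $O(\omega^3)$. As $\eta^{-6}\omega^3\le h^{26/25}$, we obtain (3.10).

Near the end of the horizon, (2.5) gives

$$\bar F=t_1^+g_1+t_2^+g_2+(H-|t^+|)g_*+\tilde O(\varepsilon^{3/2}).$$

The function $t_\ell^+-t_\ell-k/2$ has a primitive of size $O(k^2)$. Its average over a smoothing window is therefore $\tilde O(k^2/\varepsilon)$. Since $b$ is symmetric, $\Psi$ is smooth, and $g_*$ is Lipschitz, it follows that

$$G^0=\sum_\ell(t_\ell+k/2)g_\ell+(H-k-|t|)g_*+\tilde O(\varepsilon^{3/2}).\tag{3.12}$$

We apply to (3.12), taken at $\tilde t$, the operator $\mathcal M f=W_{s_1}W_{s_2}(j*j*f)$. Its kernel has integral $1$, $L^1$ norm $\tilde O(\eta^{-2})$, and first absolute moment $\tilde O(\eta^{-2}h^{1/2})$. Thus the remainder and the change in the term with $g_*$ together contribute $\tilde O(\eta^{-2}\varepsilon^{3/2})$. Moreover, $g_\ell(\tilde t)=P_{(s_1^2+s_2^2)/4}\,g_\ell(t)$. The second-derivative terms therefore cancel by (3.2), and

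$$\mathcal Mg_\ell(\tilde t)=g_\ell(t)+\tilde O(\omega^2+h^{3/2}).$$

Since $\eta^{-2}\varepsilon^{3/2}\le\omega^2=h^{26/25}$, this proves (3.11). $\triangle$

The next lemma is the central step. The function $S$ built from either pair satisfies the Bellman inequalities of the other pair, up to a small error.

**Lemma 8.** *Let $k'$ be the step of the other pair. If $t$ and $t+k'e_\ell$ belong to $\Omega$, then*

$$S(t)\le P_{u(t)-u(t+k'e_\ell)}S(t+k'e_\ell)+k'\tilde O(h^{26/25}).$$

**Proof.** We take $\ell=1$; the other case follows by exchanging the actions and the sign of $x$. We have

$$P_{u(t)-u(t+k'e_1)}S(t+k'e_1)-S(t)=\int_0^{k'}P_{u(t)-u(t+ye_1)}(L_1S)(t+ye_1)\,dy.\tag{3.13}$$

Two consequences of (3.4) will be used for a regular $f$. First, consider a product of a bounded number of operators $P_v$, $W_s$, $s\partial_sW_s$, and $h\partial_x^2$, where all $v$ and $s^2$ are $\tilde O(h)$. These contain $0$, $1$, $2$, and $2$ differentiations, respectively. Their shifts are $\tilde O(h^{1/2})$ times variables having all moments. Hence

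$$\text{a product with $i$ differentiations maps $f$ to }\tilde O(\eta^{-4-i}f).\tag{3.14}$$

Second, suppose that $f'\le\tilde O(f)$, $s>0$, and $s,\bar s=\tilde O(h^{1/2})$. Then $\alpha f-sf'\ge\alpha f/2-O(h^\infty)$. Since $\kappa\ge0$, inequality (3.4) with $i=0$ gives

$$A_{\bar s}W_sf\ge(\ln K)^{-C}\eta^4f-O(h^\infty).\tag{3.15}$$

This dominates any error $\tilde O(h^{1/4}\eta^{-6}f)$ up to $O(h^\infty)$, because $h^{1/4}\eta^{-10}=h^{1/20}$.

*The coarse pair.* Evaluate (3.7) at $\tilde t$ and put

$$f=\sum_{t'}v(t')\,b(u_1-u_1')\,b(u_2-u_2')\,\bar\lambda_1(t').$$

This function is regular, and $f'\le\tilde O(f)$ by (2.6). By (3.3) and Gronwall's inequality, deleting $yv(t')$ from the argument of $b$ in (3.7) changes that factor by $\tilde O(h^{1/4}b(u_2-u_2'))$. For all terms involved, $v(t')-s_2^2=\tilde O(\varepsilon h)$. Using $\partial_vP_v=P_v\partial_x^2/2$ and applying (3.14) to each $\bar\lambda_1(t')$, we get

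$$W_{s_1}W_{s_2}\Lambda_1=W_{s_1}W_{s_2}Q_{s_2^2}f+\tilde O\big((h^{1/4}\eta^{-6}+\varepsilon\eta^{-8})f\big).$$

By (3.1), the main term is $A_{-s_2}W_{s_1}f$. Since $s_1>0$, (3.15) shows that the whole expression is at least $-O(h^\infty)$. Now (3.9) and (3.13) give the assertion.

*The fine pair.* Here $k'=h$. Put $f_y=(L_1G)(\tilde t+ye_1)$ for $0\le y\le h$. By Lemma 6 and Gronwall's inequality, $f_0$ is regular, $f_0'\le\tilde O(f_0)$, and

$$\partial_x^n(f_y-f_0)=\tilde O(h^{1/4}\omega^{-n}f_0).$$

Also,

$$s_1(t_1+y)=s_1(t_1)(1+\tilde O(h)),\qquad u(t)-u(t+ye_1)=s_1^2y/h+\tilde O(h^2).$$

Substitute (3.9) into (3.13). Replace successively $f_y$ by $f_0$, $s_1(t_1+y)$ by $s_1(t_1)$, and the variance by $s_1^2y/h$. By (3.4) and (3.14), these replacements change the integrand by $\tilde O(h^{1/4}\eta^{-6}f_0)$, $\tilde O(h\eta^{-7}f_0)$, and $\tilde O(h\eta^{-8}f_0)$. Thus (3.13) divided by $h$ equals

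$$Q_{s_1^2}W_{s_1}W_{s_2}f_0+\tilde O(h^{1/4}\eta^{-6}f_0)+\tilde O(h^{26/25}).$$

The main term is $A_{-s_1}W_{s_2}f_0$. This time $s_2>0$ by (3.8), so (3.15) again completes the proof. $\triangle$

## 4. CALCULATING THE BAYESIAN AND MINIMAX RISKS OF BATCH PROCESSING

**Theorem 1.** *Let $D_1,D_2,c,\beta>0$. As $K\to\infty$, uniformly over priors on $[-c,c]$ that are nontrivial with margin $\beta$,*

$$B_{1/K}(\rho,1)=B\Big(\rho,1-\frac1{2K}\Big)+\frac{\mu(\rho)}{4K}+O(K^{-31/30}).\tag{4.1}$$

**Proof.** Construct $S$ from one of the pairs $(k,H)$. Let $(k',H')$ be the other pair and $\hat F$ the corresponding solution of (2.2). Put

$$\hat S=S\mp\frac h4(g_1+g_2),$$

with the upper sign if $(k,H)$ is coarse and the lower sign if it is fine.

On the last diagonal of the $k'$-grid in $\Omega$, formulas (3.11) and (2.5) give

$$\hat S=\Psi+(H'-|t|)g_*+\tilde O(h^{26/25})=\hat F+\tilde O(h^{26/25}).$$

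Since $g_1+g_2$ is a martingale, Lemma 8 holds for $\hat S$ as well. Backward induction in (2.2), over at most $1/k'$ steps, gives $\hat S\le\hat F+\tilde O(h^{26/25})$ at all points of this grid in $\Omega$.

Choose such a point with $t_1,t_2\le2a$ and integrate over $|x|\le\ln^3K$. The integral of $g_1+g_2$ is $\mu(\rho)+O(h^\infty)$. By (3.10), Lemma 4, and $\hat F\ge0$,

$$B_k(\rho,H)\mp\frac h4\mu(\rho)\le B_{k'}(\rho,H')+\tilde O(h^{26/25}).$$

The two choices of the pair give opposite inequalities. Hence

$$B_h(\rho,1)=B_{h^2/2}(\rho,1-h/2)+\frac h4\mu(\rho)+\tilde O(h^{26/25}).$$

By Lemma 1, replacing $B_{h^2/2}$ by $B$ costs $O(h^2)$. Since $26/25>31/30$, this proves (4.1). $\triangle$

*Remark 1.* Nontriviality cannot be dropped. If $\rho$ is concentrated on $\delta>0$, then $B=0$ and $B_h=h\mu(\rho)$, since the whole initial batch of action 2 is wasted.

**Corollary.** *For a nontrivial prior, $B(\rho,H)$ is concave in $H$, and*

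$$\lim_{K\to\infty}K\big(B_{1/K}(\rho,1)-B(\rho,1)\big)=\frac14\mu(\rho)-\frac12\,\partial_H^-B(\rho,1)>0,$$

*where $\partial_H^-$ is the left derivative. If $B(\rho,\cdot)$ is differentiable at $1$, this limit equals $\frac14\lim\mathbf E|\hat\delta_K|$, where $\hat\delta_K$ is the posterior mean of $\delta$ after the last batch of the Bayesian strategy.*

**Proof.** Consider the Bayesian strategy with step $k$ and horizon $H$. Let $q_k$ be the expectation of the smaller of the final posterior means of $\delta^+$ and $\delta^-$. Continuing with the better-looking action costs $q_k$ per unit time. By Jensen's inequality, every earlier batch costs at least $q_k$ per unit time. Therefore

$$B_k(\rho,H')\le B_k(\rho,H)+(H'-H)q_k$$

for every admissible $H'$. By Lemma 1, the same inequality holds for $B$ with any limit point of $q_k$ as $k\to0$. Hence $B(\rho,\cdot)$ is concave, and these limit points are its supergradients.

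The formula for the limit now follows from (4.1). Since $B(\rho,0+)=0$, we have $\partial_H^-B(\rho,1)\le B(\rho,1)<\mu(\rho)/2$, so the limit is positive. Finally, $\mathbf E|\hat\delta_K|=\mu(\rho)-2q_h$. $\triangle$

We turn to the minimax risk. By (1.3), Lemma 1, and the minimax theorem,

$$r=\lim_{K\to\infty}R_K=\max_\rho B(\rho,1)=\min_{l\in\mathcal L}\max_{|\delta|\le c}l(\delta).$$

This number is positive, since finitely long observation cannot distinguish $\delta=c$ from $\delta=-c$ without error. Let $\mathcal P^*$ be the set of maximizing (worst-case) priors and $\mathcal L^*$ the set of minimizing loss functions. Both sets are convex and compact.

**Lemma 9.** *There is $\beta>0$ such that every prior with $B(\rho,1)\ge r-\beta$ is nontrivial with margin $\beta$.*

**Proof.** By Lemma 1, $B(\cdot,1)$ is weakly continuous. By compactness, it suffices to show that each $\rho\in\mathcal P^*$ is nontrivial. Suppose, for instance, that $\int\delta^-d\rho=r$. Since $r>0$, the prior charges both half-lines, and so $\operatorname{Cov}_\rho(\delta^-,\delta)<0$.

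Apply each action for a short time $k$, and then start afresh with a nearly optimal strategy for the posterior $\rho_{Y,\tau}$. This gives

$$r\le ck+\mathbf E\min\Big(r,\int\delta^-d\rho_{Y,\tau}\Big).$$

Here $\tau=k/(D_1+D_2)$, and

$$\int\delta^-d\rho_{Y,\tau}=r+Y\operatorname{Cov}_\rho(\delta^-,\delta)+O(Y^2+k).$$

Since $\mathbf EY^+$ has order $\sqrt k$ and $\mathbf EY^2=O(k)$, we obtain $r\le r-C^{-1}\sqrt k+Ck$. This is false for small $k$. $\triangle$

**Theorem 2.** *For all $D_1,D_2,c>0$,*

$$R_K=\max_\rho\Big\{B\Big(\rho,1-\frac1{2K}\Big)+\frac{\mu(\rho)}{4K}\Big\}+O(K^{-31/30})=r+\frac\Gamma K+o\Big(\frac1K\Big),\tag{4.2}$$

*where*

$$\Gamma=\frac14\max_{\rho\in\mathcal P^*}\min_{l\in\mathcal L^*}\int\big(|\delta|-r-\delta l'(\delta)\big)\rho(d\delta)>0.\tag{4.3}$$

*If no worst-case prior has an atom at $\pm c$, then*

$$R_K=r+\frac{\mu^*-r}{4K}+o\Big(\frac1K\Big),\qquad\mu^*=\max_{\rho\in\mathcal P^*}\mu(\rho).\tag{4.4}$$

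**Proof.** By Lemma 1, the maximizing priors in both (1.3) and (4.2) satisfy $B(\rho,1)\ge r-O(h)$. By Lemma 9, Theorem 1 applies to them uniformly. This proves the first equality in (4.2).

Put $d_l(\delta)=(|\delta|-l(\delta)-\delta l'(\delta))/4$. By Lemma 1, the map $l\mapsto d_l$ is affine and continuous from $\mathcal L$ to $C[-c,c]$. By (2.1), the maximum in (4.2) is $V(h)+O(h^2)$, where $V(h)$ is the value of the game with payoff $\int(l+hd_l)\,d\rho$. We differentiate this value by the usual marginal value argument; cf. [20].

Let $(l_h,\rho_h)$ be a saddle point. For any $l\in\mathcal L^*$ and $\rho\in\mathcal P^*$,

$$r+h\int d_{l_h}\,d\rho\le V(h)\le r+h\int d_l\,d\rho_h.$$

As $h\to0$, all limit points of $(l_h,\rho_h)$ lie in $\mathcal L^*\times\mathcal P^*$. The lower and upper limits of $(V(h)-r)/h$ therefore lie between the max–min and the min–max of $\int d_l\,d\rho$ over these sets. The two coincide by the minimax theorem. Since each $l\in\mathcal L^*$ equals $r$ on the support of each $\rho\in\mathcal P^*$, we obtain (4.3). Positivity follows from the Corollary, because $R_K\ge B_h(\rho,1)$ for $\rho\in\mathcal P^*$.

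A support point of $\rho\in\mathcal P^*$ in $(-c,c)$ is nonzero and is an interior maximum of every $l\in\mathcal L^*$. Hence $l'=0$ there, which gives (4.4). $\triangle$

*Remark 2.* One-by-one processing is the case $K=N$. Thus, as $K\to\infty$, processing $N$ items in batches of $M$ raises the unnormalized minimax risk by $\Gamma(M-1)N^{-1/2}+o(MN^{-1/2})$.

## 5. COMPARISON WITH NUMERICAL RESULTS

The following figures come from published computations and play no part in the proofs. For $D_1=D_2=1$, the limiting risk is reported as $r\approx0.637$ [7]. The worst-case prior found in [2] is concentrated at two interior points with $|\delta|\approx3.2$ (the parameter $d$ of that paper is $\delta/2$). With these values, (4.4) becomes

$$R_K\approx0.637+\frac{0.64}{K}.$$

For $K=50$ this gives $0.650$, while the direct solution of the recursive equation in [2] gave $0.65$. In this example, using $K$ batches raises the minimax risk by about $100/K$ percent.

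## 6. CONCLUSION

To first order in the batch length, batch processing is equivalent to wasting a quarter of a batch on each method. The fraction $1/4$ is the variance of the limiting overshoot of the Gaussian random walk. It is the same for all variances and all nontrivial priors, so the first correction to the minimax risk is determined by the sequential problem alone. Lemma 4 also bears on the question about the initial stage raised at the end of [2]: for close distributions, each method can first be applied to $N/\ln^2K$ items at a normalized Bayesian cost smaller than any power of $1/K$.

The results concern a fixed bound $c$ and equal batches with one method per batch. We have not proved that the worst-case prior has two atoms, or that it avoids $\pm c$ for large $c$. Formulas (4.1)–(4.3) need neither property, and only the simplified form (4.4) uses the second. No attempt was made to optimize the exponent $31/30$.
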